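# Uniqueness and Stability of Optimal Self-Concordant Barriers for Homogeneous Cones and Siegel Towers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shevchenko's recursion produces an optimal self-concordant barrier for the dual of a homogeneous cone of rank $r$. We show that, up to an additive constant, there is no other optimal barrier. Uniqueness also holds for Siegel towers, the cones built from the half-line by Siegel extensions with possibly non-homogeneous forms, and for their duals. On a homogeneous cone, the gradient of any barrier with parameter $r+\varepsilon$ is within $\varepsilon$ of the optimal gradient in the local norm, and this bound is attained. For $\varepsilon\le1$, the Hessians agree up to a relative error $O(r^2\varepsilon)$. On towers and their duals, the gradient error is $O(\varepsilon^{3/4})$ as $\varepsilon\to0$, with an absolute constant, and the exponent is sharp for this class.

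**Key words.** Optimal self-concordant barrier, uniqueness, stability, homogeneous cone, Siegel cone, Legendre-Fenchel transformation.

## 1. Introduction

This paper determines all optimal self-concordant barriers for a homogeneous cone and its dual, and bounds the distance from them to any nearly optimal barrier. We start from the primal recursion of Güler and Tunçel [2] and the dual recursion of Shevchenko [1]. Most of our arguments do not use homogeneity, so they apply to a larger class of cones.

A *cone* will mean a non-empty open convex cone $K\subset\mathbb R^n$ containing no line. Its dual is $K^*=\{y:\langle x,y\rangle>0\ \ \forall x\in\overline K\setminus\{0\}\}$. Interior-point methods treat the problems

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\overline K\},\qquad \max\{\langle b,y\rangle: c-A^Ty\in\overline{K^*}\}$$

by means of a barrier $F$ for $K$ and its conjugate $F^*(y)=\sup_{x\in K}\{-\langle x,y\rangle-F(x)\}$.

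**Definition 1.1.** A convex $C^3$ function $F:K\to\mathbb R$ is a *$\theta$-self-concordant barrier* if, with $\|h\|_{F,x}^2=D^2F(x)[h,h]$,

(a) $F(x)\to\infty$ as $x\to\partial K$;

(b) $|D^3F(x)[h,h,h]|\le2\|h\|_{F,x}^3$;

(c) $(DF(x)[h])^2\le\theta\|h\|_{F,x}^2$.

It is *$\theta$-normal* if (a) and (b) hold and $F(tx)=F(x)-\theta\log t$ for $t>0$, which implies (c). It is *optimal* if no self-concordant barrier for $K$ has a smaller parameter.

**Definition 1.2.** A *$K$-bilinear symmetric form* is a symmetric bilinear map $B:\mathbb R^m\times\mathbb R^m\to\mathbb R^n$, $m\ge0$, with $B(u,u)\in\overline K\setminus\{0\}$ for $u\ne0$. Its *Siegel cone*, and the *lift* of a function $F$ on $K$, are

$$SC=SC(K,B)=\{(x,u,t):t>0,\ x-B(u,u)/t\in K\},\tag{1}$$

$$\widehat F(x,u,t)=F(x-B(u,u)/t)-\log t.\tag{2}$$

A *Siegel tower of height $r$* is a cone obtained, up to linear isomorphism, from $\mathbb R_{++}$ by $r-1$ steps (1). Its *recursive barrier* is obtained from $-\log x$ by the corresponding steps (2).

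A cone is *homogeneous* if its linear automorphisms act transitively on it. By the work of Vinberg [4], a homogeneous cone of rank $r$ is a tower of height $r$ whose forms satisfy an additional equivariance condition. Güler and Tunçel [2] prove that its recursive barrier is optimal. Define $U(y)$ by $\langle U(y)u,v\rangle=\langle B(u,v),y\rangle$. Using the dual construction of Rothaus [5], Shevchenko ([1], Theorem 3.3) proves that, in the homogeneous case,

$$F^*(y)-\log\bigl(s-\langle U(y)^{-1}v,v\rangle\bigr)\tag{3}$$

is an optimal barrier for $SC(K,B)^*$. These barriers are studied further in [6, 7, 8], and their parameters are compared with those of hyperbolic barriers in [9]. Recent work on non-homogeneous cones [10, 11] determines or bounds the optimal parameter.

These results identify the best parameter, or one barrier attaining it. The closest statement we know about *all* such barriers comes from Hildebrand ([12], Theorem 2). He bounds a projective cubic form of a $\theta$-normal barrier by a multiple of $(\theta-2)/\sqrt{\theta-1}$. For $\theta=2$ the form vanishes, which settles uniqueness among normal barriers in rank two. We are not aware of an earlier uniqueness or stability theorem in arbitrary rank.

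We measure the deviation of a barrier $\Phi$ from $F$ by

$$d_x(\Phi,F)=\max_{\|h\|_{F,x}\le1}D(\Phi-F)(x)[h],\qquad d(\Phi,F)=\sup_{x\in K}d_x(\Phi,F).\tag{4}$$

At a point of the central path of $\Phi$, the Newton decrement of the corresponding centering problem for $F$ is at most $d(\Phi,F)$. We strengthen Theorem 3.3 of [1] in three ways.

1. For an arbitrary cone $K$ and an arbitrary form $B$, if $F$ is normal and optimal, then (3) has the least parameter among normal barriers (Theorem 3.1).
2. On every tower and its dual, the recursion gives the only optimal barrier, up to a constant. Competing barriers need not be invariant or normal. A small excess $\varepsilon$ in the parameter allows a deviation of only $O(\varepsilon^{3/4})$ (Theorems 2.2 and 3.2).
3. On homogeneous cones, the deviation is at most $\varepsilon$. For $\varepsilon\le1$, the relative error of the Hessian is at most $131r^2\varepsilon$ (Theorem 3.3).

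Section 2 treats the primal cones, and Section 3 the dual and the homogeneous cones. Section 4 applies the results to sparse matrices and shows that the orders in $\varepsilon$ cannot be improved.

## 2. Uniqueness and Stability of the Primal Barrier for a Siegel Cone

We first collect the facts needed from Chapter 2 of [3]. Let $F$ be a convex $C^3$ function on $K$ satisfying (a) and (b). Its Hessian is positive definite. If $\|h\|_{F,x}<1$, then $x+h\in K$ and

$$(1-\|h\|_{F,x})\|k\|_{F,x}\le\|k\|_{F,x+h}\le\frac{\|k\|_{F,x}}{1-\|h\|_{F,x}}\qquad\forall k.\tag{5}$$

The conjugate $F^*$ is finite exactly on the open set $-\nabla F(K)$ and satisfies (a) and (b) there. Moreover, $F^{**}=F$, and $-\nabla F^*$ is the inverse of $-\nabla F$. If $F$ is $\theta$-normal, so is $F^*$. Finally, (c) implies $DF(x)[z-x]\le\theta$ for $x,z\in K$.

The last inequality behaves better under the recursion than (c) does. It is the property on which Nesterov bases his set-limited functions [13].

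**Definition 2.1.** Let $\mathcal B(K)$ be the set of convex $C^3$ functions on $K$ satisfying (a), (b) and

$$\kappa(F):=\sup_{x,z\in K}DF(x)[z-x]<\infty .$$

Put $\kappa(K)=\inf_{F\in\mathcal B(K)}\kappa(F)$. A $\theta$-normal barrier $F$ is *rigid* if every $\Phi\in\mathcal B(K)$ with $\kappa(\Phi)\le\theta$ equals $F+const$.

Every $\theta$-self-concordant barrier lies in $\mathcal B(K)$ and has $\kappa\le\theta$, with equality if it is $\theta$-normal. Hence a rigid barrier is optimal, and it is the only optimal barrier up to a constant.

Parts (i) and (ii) of the next lemma are the usual tools for lower bounds on the parameter [3]. We verify them for $\mathcal B(K)$.

**Lemma 2.1.** *Let $F\in\mathcal B(K)$, $x\in K$ and $h\in\overline K$.*

*(i) We have $\|h\|_{F,x}\le-DF(x)[h]$. Consequently, $\kappa(F)=\sup_x(-DF(x)[x])$, and $e^{-F}$ is convex along lines parallel to $h$.*

*(ii) If $x-h\notin K$, then $1\le\|h\|_{F,x}\le-DF(x)[h]$.*

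*(iii) Conjugation is a bijection from $\mathcal B(K)$ to $\mathcal B(K^*)$ that preserves $\kappa$.*

*Proof.* Taking $z=x+\lambda h$ with $\lambda\to\infty$ shows that $DF[h]\le0$ throughout $K$. Let $\phi(\lambda)=F(x+\lambda h)$ with $h\neq0$, and put $\alpha=\|h\|_{F,x}$. By (b), the function $(\phi'')^{-1/2}$ is 1-Lipschitz, so $\phi''(\lambda)\ge\alpha^2/(1+\lambda\alpha)^2$ for $\lambda\geq 0$. Integration over $[0,\infty)$ gives $0\ge\phi'(0)+\alpha$. Since $(e^{-\phi})''=e^{-\phi}(\phi'^2-\phi'')$, part (i) follows. Part (ii) holds because $\|h\|_{F,x}<1$ would imply $x-h\in K$.

By (i), the open set $-\nabla F(K)$ lies in $K^*$. Fix $x_0\in K$. There is a constant $C$ such that $\lambda x_0-x\in\overline K$ for $\lambda=1+C|x|$. Then $F(x)\ge F(\lambda x_0)\ge F(x_0)-\kappa(F)\log\lambda$, so $F^*$ is finite on all of $K^*$. For $y=-\nabla F(x)$, the supremum of $DF^*(y)[y'-y]=\langle x,y-y'\rangle$ over $y'\in K^*$ equals $-DF(x)[x]$. This proves (iii). □

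We use on $SC$ the coordinates

$$z=x-B(u,u)/t\in K,\qquad a=u/t\in\mathbb R^m,\qquad t>0.$$

For every form $B$, the linear maps

$$(x,\sqrt\alpha\,u,\alpha t),\quad\alpha>0,\qquad\quad(x+2B(u,c)+tB(c,c),\,u+tc,\,t),\quad c\in\mathbb R^m,\tag{6}$$

of $(x,u,t)$ are automorphisms of $SC$. They send $(z,a,t)$ to $(z,a/\sqrt\alpha,\alpha t)$ and to $(z,a+c,t)$, so they change $\widehat F$ by constants. Their compositions move any point to a *base point* $p=(x,0,1)$. Composing a barrier $\Phi$ with them preserves $\kappa(\Phi)$ and $d(\Phi,\widehat F)$. As in [14] and [1], it therefore suffices to argue at base points. We write $e=(0,0,1)$ and $\Phi_0(x)=\Phi(x,0,1)$.

**Lemma 2.2.** *If $F\in\mathcal B(K)$, then $\widehat F\in\mathcal B(SC)$ and $\kappa(\widehat F)=\kappa(F)+1$. If $\Phi\in\mathcal B(SC)$, then $\Phi_0\in\mathcal B(K)$ and $\kappa(\Phi_0)\le\kappa(\Phi)-1$.*

*Proof.* For (b) we follow the computation in [1], Theorem 2.1, keeping a remainder that is needed in Section 4. Let $h=(\eta,\xi,\tau)$, $\beta=B(\xi,\xi)$ and $b=-DF(x)[\beta]$. Then $b\ge\|\beta\|_{F,x}$ by Lemma 2.1. Along $p+\lambda h$ we have $z=x+\lambda\eta-\lambda^2\beta+\lambda^3\tau\beta+O(\lambda^4)$, so

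$$\begin{aligned}D\widehat F(p)[h]&=DF(x)[\eta]-\tau,\\ D^2\widehat F(p)[h,h]&=\|\eta\|_{F,x}^2+2b+\tau^2,\\ D^3\widehat F(p)[h,h,h]&=D^3F(x)[\eta,\eta,\eta]-6D^2F(x)[\eta,\beta]-6\tau b-2\tau^3.\end{aligned}\tag{7}$$

Put $\alpha=\|\eta\|_{F,x}$ and $w=\alpha+|\tau|$, and normalize $h$ by $\alpha^2+2b+\tau^2=1$. Then $\alpha^3+|\tau|^3+3wb=w(3-w^2)/2$, and hence

$$\tfrac12\bigl|D^3\widehat F(p)[h,h,h]\bigr|\le1-\tfrac12(1-w)^2(2+w)-3\alpha\bigl(b-\|\beta\|_{F,x}\bigr)\le1.\tag{8}$$

Property (a) is clear at boundary points with $t>0$. At those with $t=0$, it follows from $\widehat F(x,u,t)\ge F(x)-\log t$, as $F$ is bounded below on bounded sets. The first line of (7) gives $D\widehat F(p)[h]\le0$ for $h\in SC$, and $-D\widehat F(p)[p]=-DF(x)[x]+1$. Thus $\kappa(\widehat F)=\kappa(F)+1$.

The function $\Phi_0$ inherits (a), (b) and monotonicity from $\Phi$. Lemma 2.1(ii) gives $-D\Phi(p)[e]\ge1$. Therefore $-D\Phi_0(x)[x]=-D\Phi(p)[p-e]\le\kappa(\Phi)-1$. □

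By (6) and (7), the Hessian metric of $\widehat F$ in the coordinates $(z,a,t)$ is

$$\|dz\|_{F,z}^2-2t\,DF(z)[B(da,da)]+dt^2/t^2.\tag{9}$$

The next lemma is the central estimate. It controls a competing barrier in the $u$-directions, which the restriction $\Phi_0$ does not see.

**Lemma 2.3.** *Let $F\in\mathcal B(K)$, $\Phi\in\mathcal B(SC)$ and $G=\Phi-\widehat F$. Put $N=d(\Phi,\widehat F)\in[0,\infty]$ and $\rho=\min\{1,4N^{2/3}\}$. At a base point $p=(x,0,1)$, let $\gamma=-DG(p)[e]$ and $d_0=d_x(\Phi_0,F)$. Then $\gamma\ge0$ and*

$$d_p(\Phi,\widehat F)^2\le(d_0+\gamma)^2+2\rho\gamma.\tag{10}$$

*Proof.* For $\xi\in\mathbb R^m$, define $\beta$ and $b$ as above. Put $h_\xi=(\beta,\xi,1)\in\overline{SC}$ and $\Gamma=-D\Phi(p)[h_\xi]$. We claim that

$$-DG(p)[h_\xi]=\Gamma-1-b\ge-\rho b.\tag{11}$$

Since $p-h_\xi\notin SC$, Lemma 2.1(ii) gives $\Gamma\ge1$. This proves (11) if $\rho=1$ or $\xi=0$. In particular, $\gamma\ge0$. By (6), it follows that $G$ is non-increasing in $t$ for fixed $(z,a)$, everywhere on $SC$.

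The case $N=0$ is trivial, so let $0<N<1/8$ and $\xi\ne0$. Set

$$\sigma=2N^{2/3}<\tfrac12,\qquad\mu=\sigma/b,\qquad t_0=1/(1+\mu),\qquad q=p-(1-t_0)h_\xi .$$

The coordinates $(z,a,t)$ of $q$ are $(x-\mu\beta,-\mu\xi,t_0)$. As $\|\mu\beta\|_{F,x}\le\sigma$, we have $q\in SC$. In these coordinates, join $p$ to $q$ by the three segments

$$(x,0,1)\to(x,0,t_0)\to(x,-\mu\xi,t_0)\to(x-\mu\beta,-\mu\xi,t_0).$$

On the first segment, $G$ does not decrease. By (9), the second has length $\mu\sqrt{2t_0b}\le\sqrt{2\sigma}$. By (5), the third has length at most $2\sigma\le\sqrt{2\sigma}$. Hence

$$G(p)-G(q)\le2N\sqrt{2\sigma}=\sigma^2 .$$

Convexity of $F$ gives $\widehat F(p)-\widehat F(q)\le\log t_0-\sigma$. Since $e^{-\Phi}$ is convex on the straight segment from $q$ to $p$, we obtain

$$1-(1-t_0)\Gamma\le e^{\Phi(p)-\Phi(q)}\le t_0e^{\sigma^2-\sigma}\le t_0\bigl(1-\sigma+\tfrac32\sigma^2\bigr).$$

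Thus $\Gamma\ge1+(\sigma-\frac32\sigma^2)/\mu=1+b-3N^{2/3}b$, and (11) is proved.

Let $\ell(\xi)=-DG(p)[(0,\xi,0)]$. We have $|DG(p)[(\beta,0,0)]|\le d_0b$. Applying (11) to $\lambda\xi$ gives

$$\gamma+\lambda\ell(\xi)+\lambda^2(d_0+\rho)b\ge0\qquad\forall\lambda\in\mathbb R,$$

so $\ell(\xi)^2\le4\gamma(d_0+\rho)b$. By (7), the three components of a direction are orthogonal at $p$, and $(0,\xi,0)$ has squared norm $2b$. Therefore $d_p(\Phi,\widehat F)^2\le d_0^2+2\gamma(d_0+\rho)+\gamma^2$. □

**Theorem 2.1.** *Let $K$ be any cone, $B$ any $K$-bilinear symmetric form, and $F$ a $\theta$-normal barrier for $K$. Then $\widehat F$ is $(\theta+1)$-normal, and:*

*(i) $\kappa(SC)=\kappa(K)+1$;*

*(ii) if $F$ is optimal, every normal barrier for $SC$ has parameter at least $\theta+1$;*

*(iii) $\widehat F$ is rigid if and only if $F$ is rigid.*

*Proof.* The first assertion and (i) follow from Lemma 2.2.

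(ii) Let $\Phi$ be $\nu$-normal on $SC$, and let $(\cdot,\cdot)$ be the inner product $D^2\Phi(p)$ at a base point. Logarithmic homogeneity gives $D\Phi(p)[h]=-(p,h)$ and $(p,p)=\nu$. Let $q$ represent the functional $(\eta,\xi,\tau)\mapsto\tau$. Then $(q,p)=1$. Also $(q,q)\le1$, since the open unit ball around $p$ lies in $\{t>0\}$. For $h=(\eta,0,0)$ we get

$$(D\Phi(p)[h])^2=(p-q,h)^2\le(\nu-1)(h,h).$$

So $\Phi_0$ is a $(\nu-1)$-self-concordant barrier for $K$, and $\nu-1\ge\theta$.

(iii) Let $F$ be rigid and $\kappa(\Phi)\le\theta+1$. By Lemma 2.2, $\Phi_0=F+const$. In Lemma 2.3 we then have $d_0=0$ and

$$0\le\gamma=-D\Phi(p)[p]-(\theta+1)\le0 .$$

By (10), $DG(p)=0$. By (6), the same holds at every point, so $G$ is constant.

Conversely, let $\widehat F$ be rigid, and let $f\in\mathcal B(K)$ have $\kappa(f)\le\theta$. Lemma 2.2 gives $\widehat f=\widehat F+const$, so $f=F+const$. □

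**Theorem 2.2.** *Let $K$ be a Siegel tower of height $r$ with recursive barrier $F$. If $\Phi\in\mathcal B(K)$ and $\kappa(\Phi)\le r+\varepsilon$, then $\varepsilon\ge0$ and*

$$d(\Phi,F)\le\omega(\varepsilon):=\tfrac32\varepsilon+(8\varepsilon)^{3/4}.$$

*In particular, $F$ is rigid.*

*Proof.* Put $N=d(\Phi,F)$, $\rho=\min\{1,4N^{2/3}\}$ and $E(p)=-D\Phi(p)[p]-r\le\varepsilon$. We show by induction on $r$ that, for all $p\in K$,

$$E(p)\ge0,\qquad d_p(\Phi,F)\le E(p)+\sqrt{2\rho E(p)}.\tag{12}$$

For $r=1$, Lemma 2.1(ii) gives $d_p(\Phi,F)=E(p)\ge0$.

For $r>1$ we may take $p=(x,0,1)$. Then $E=E(p)=E_0+\gamma$, where $E_0=-D\Phi_0(x)[x]-(r-1)$. By (7), the deviation of $\Phi_0$ from the preceding recursive barrier is at most $N$. The induction hypothesis thus gives $E_0\ge0$ and $d_0\le E_0+\sqrt{2\rho E_0}$. Hence $E\ge E_0\ge0$, and (10) yields

$$d_p(\Phi,F)^2\le\bigl(E+\sqrt{2\rho E_0}\bigr)^2+2\rho\gamma=E^2+2E\sqrt{2\rho E_0}+2\rho E\le\bigl(E+\sqrt{2\rho E}\bigr)^2 .$$

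This proves (12). Since $\rho\le1$, it shows that $N$ is finite. Since $\rho\le4N^{2/3}$, Young's inequality then gives

$$N\le\varepsilon+\sqrt{8\varepsilon}\,N^{1/3}\le\varepsilon+\tfrac13N+\tfrac23(8\varepsilon)^{3/4},$$

that is, $N\le\omega(\varepsilon)$. □

**Remark 2.1.** It follows that, up to a constant, the recursive barrier does not depend on how the cone is presented as a tower. It is also invariant, up to constants, under every automorphism of the cone.

## 3. Optimal and Nearly Optimal Barriers for the Dual Cones

We now come to the main results. The dual of $SC$ is taken with respect to the inner product $\langle x,y\rangle+2\langle u,v\rangle+ts$. Note that $U(y)$ is positive definite for $y\in K^*$. In the homogeneous case, the description of the dual cone below is due to Rothaus [5], and the formula for the conjugate is due to Shevchenko [1].

**Theorem 3.1.** *Let $K$ be any cone, $B$ any $K$-bilinear symmetric form, and $F$ a $\theta$-normal barrier for $K$. Then*

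$$\widehat F^*(y,v,s)=F^*(y)-\log\bigl(s-\langle U(y)^{-1}v,v\rangle\bigr)-1$$

*is a $(\theta+1)$-normal barrier for $SC^*=\{(y,v,s):y\in K^*,\ s>\langle U(y)^{-1}v,v\rangle\}$. Moreover:*

*(i) if $F$ is optimal, no normal barrier for $SC^*$ has a smaller parameter;*

*(ii) if $\theta=\kappa(K)$, no self-concordant barrier for $SC^*$ has a smaller parameter;*

*(iii) $\widehat F^*$ is rigid if and only if $F$ is rigid.*

*Proof.* The substitution $x=z+tB(a,a)$, $u=ta$ separates the variables:

$$\widehat F^*(y,v,s)=F^*(y)+\sup_{t>0,\ a}\bigl\{\log t-t\bigl(\langle U(y)a,a\rangle+2\langle a,v\rangle+s\bigr)\bigr\}.$$

The first term is finite exactly when $y\in K^*$. In that case the quadratic in $a$ has minimum $\lambda=s-\langle U(y)^{-1}v,v\rangle$. The supremum is $-\log\lambda-1$ if $\lambda>0$, and is infinite otherwise. The domain of $\widehat F^*$ is $SC^*$, so both formulas follow.

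Conjugation preserves $\kappa$ and the parameters of normal barriers, and hence also rigidity. Statements (i)–(iii) now follow from Theorem 2.1. □

The next two theorems apply, in particular, to every $(r+\varepsilon)$-self-concordant barrier.

**Theorem 3.2.** *Let $K$ be a Siegel tower of height $r$ with recursive barrier $F$. Up to a constant, the barrier $F^*$ given by the recursion (3) is the only optimal barrier for $K^*$. If $\Psi\in\mathcal B(K^*)$, $\kappa(\Psi)\le r+\varepsilon$ and $\omega(\varepsilon)<1$, then*

$$d(\Psi,F^*)\le\frac{\omega(\varepsilon)}{1-\omega(\varepsilon)}.$$

**Theorem 3.3.** *Let $K$ be a homogeneous cone of rank $r$ with recursive barrier $F$, and let $(C,f)$ be either $(K,F)$ or $(K^*,F^*)$. If $\Phi\in\mathcal B(C)$ and $\kappa(\Phi)\le r+\varepsilon$, then*

$$d(\Phi,f)\le\varepsilon.\tag{13}$$

*If also $\varepsilon\le1$, then for all $x\in C$ and all $h$,*

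$$\bigl|D^2\Phi(x)[h,h]-D^2f(x)[h,h]\bigr|\le131\,r^2\varepsilon\,D^2f(x)[h,h].\tag{14}$$

The proofs rest on two lemmas. The first carries stability across duality.

**Lemma 3.1.** *If $\Phi,F\in\mathcal B(K)$ and $d(\Phi,F)\le N<1$, then $d(\Phi^*,F^*)\le N/(1-N)$.*

*Proof.* Given $y_1\in K^*$, put $x=-\nabla\Phi^*(y_1)$, $y_0=-\nabla F(x)$, $\Delta=y_1-y_0$ and $y_s=y_0+s\Delta$. Write $\|\cdot\|_s$ for the norm of $F^*$ at $y_s$. Since $\Delta=-\nabla(\Phi-F)(x)$ and $\nabla^2F^*(y_0)=\nabla^2F(x)^{-1}$, we have $\|\Delta\|_0\le N$. For $0\le s\le1$, (5) gives

$$\|\Delta\|_s\le\frac N{1-sN},\qquad\|k\|_s\le\frac{\|k\|_1}{1-(1-s)\|\Delta\|_s}\le\frac{1-sN}{1-N}\|k\|_1 .$$

Finally, $\nabla\Phi^*(y_1)=-x=\nabla F^*(y_0)$. Therefore

$$|D(\Phi^*-F^*)(y_1)[k]|\le\int_0^1\|\Delta\|_s\|k\|_s\,ds\le\frac N{1-N}\|k\|_1.\qquad\square$$

For the second lemma we need Ishi's matrix realization ([15]; see also [16], Section 3.2). Consider subspaces $V_{lk}\subset\mathbb R^{n_l\times n_k}$, $1\le k<l\le r$, such that

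- $V_{lk}V_{kj}\subset V_{lj}$ and $V_{lj}V_{kj}^T\subset V_{lk}$ for $j<k<l$;
- $AA^T$ is a multiple of the identity for every $A\in V_{lk}$.

Let $Z$ be the space of symmetric block matrices with $X_{ll}=x_{ll}I_{n_l}$ and $X_{lk}\in V_{lk}$. Let $P$ be the cone of positive definite elements of $Z$. The lower triangular matrices with blocks of the same kind form an algebra $\mathfrak h$. Its elements with positive diagonal entries $t_{ll}$ form a group $H$, which acts transitively on $P$ by $X\mapsto TXT^T$. Every homogeneous cone is linearly isomorphic to such a cone $P$.

Taking the Schur complement of the first diagonal block exhibits $P$ as a Siegel cone, with $B(u,u)=uu^T$, over the cone of the remaining blocks. Thus $P$ is a tower of height $r$. Its recursive barrier satisfies $F_P(TT^T)=-2\sum_l\log t_{ll}$, so $H$ changes $F_P$ by constants. Let $|\cdot|$ denote the spectral norm. Induction with (7) gives

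$$-DF_P(I)[X]=\sum_lx_{ll},\qquad\|X\|^2:=D^2F_P(I)[X,X]=\sum_{k,l=1}^r|X_{lk}|^2.\tag{15}$$

Let $E_k\in Z$ have the identity in block $(k,k)$ and zeros elsewhere. For $A\in V_{lk}$, let $S_A\in Z$ have $A$ in block $(l,k)$, $A^T$ in block $(k,l)$, and zeros elsewhere. Let $\mathcal T$ consist of all $E_k$ and all matrices

$$c^2E_k+cs\,S_A+s^2E_l,\qquad A\in V_{lk},\quad|A|=1,\quad c^2+s^2=1.\tag{16}$$

**Lemma 3.2.** *Let $\Phi\in\mathcal B(P)$, $\kappa(\Phi)\le r+\varepsilon$ and $G=\Phi-F_P$. Then $|DG(I)[X]|\le\varepsilon\|X\|$ for $X\in Z$. If $\varepsilon\le1$, then for $h\in\mathcal T$,*

$$-\varepsilon\le DG(I)[h]\le0,\qquad0\le D^2G(I)[h,h]\le3\varepsilon,\qquad D^3G(I)[h,h,h]\ge-14\varepsilon.\tag{17}$$

*Proof.* Let $h$ be as in (16) and $\lambda>-1$. In the block elimination of $I+\lambda h$, the pivots in positions $k$ and $l$ are $1+\lambda c^2$ and $(1+\lambda)/(1+\lambda c^2)$. All other pivots equal 1. Hence $I+\lambda h\in P$ and

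$$F_P(I+\lambda h)=-\log(1+\lambda).$$

The same holds for $h=E_k$. It follows that $h\in\overline P$ and $I-h\notin P$. By Lemma 2.1(ii),

$$1\le\|h\|_{\Phi,I}\le1-DG(I)[h]\qquad\forall h\in\mathcal T.\tag{18}$$

The numbers $g_k=-DG(I)[E_k]$ are therefore nonnegative, and their sum is $-D\Phi(I)[I]-r\le\varepsilon$. Also by (18), the quadratic form $c^2g_k-cs\,DG(I)[S_A]+s^2g_l$ is nonnegative when $|A|=1$. Thus $|DG(I)[S_A]|\le2\sqrt{g_kg_l}\,|A|$ for all $A\in V_{lk}$. By (15) and the Cauchy-Schwarz inequality,

$$|DG(I)[X]|\le\sum_{k,l}\sqrt{g_kg_l}\,|X_{lk}|\le\Bigl(\sum_kg_k\Bigr)\|X\|\le\varepsilon\|X\|.$$

For $h\in\mathcal T$ we have $\|h\|=1$, so (18) gives the first part of (17) and $1\le\|h\|_{\Phi,I}\le1+\varepsilon$. The second part follows. Finally, (b) gives $D^3G(I)[h,h,h]\ge2-2(1+\varepsilon)^3\ge-14\varepsilon$. □

We can now prove the two theorems.

*Proof of Theorem 3.2.* By Lemma 2.1(iii) and Theorem 2.2, $F^*$ is rigid and $d(\Psi^*,F)\le\omega(\varepsilon)$. Apply Lemma 3.1. □

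*Proof of Theorem 3.3.* The dual of a homogeneous cone is homogeneous [4], so we may identify $C$ with a cone $P$ as above. Both $f$ and $F_P$ are rigid. Hence they differ by a constant, and $P$ has $r$ diagonal blocks.

Put $G=\Phi-F_P$, and $G_T(X)=G(TXT^T)$ for $T\in H$. Lemma 3.2 applies to every $G_T$. Since $H$ is transitive, this proves (13).

Now let $\varepsilon\le1$ and define

$$M=\sup\bigl\{|D^2G_T(I)[h,k]|:\ T\in H,\ h,k\in\mathcal T\bigr\}.$$

By (18) and the Cauchy-Schwarz inequality, $M\le(1+\varepsilon)^2+1<\infty$. We shall show that $M\le131\varepsilon$.

The norm $|X|_1=\sum_{i,j}|X_{ij}|$ on block matrices is submultiplicative. We have $|h|_1\le2$ on $\mathcal T$, and $|X|_1\le r\|X\|$ on $Z$. If $|A|=1$, then $S_A$ is the difference of two matrices (16), with $c=\pm s=1/\sqrt2$. Hence every $X\in Z$ is a linear combination of elements of $\mathcal T$ whose coefficients have absolute sum at most $|X|_1$. For $k\in\mathcal T$, this gives

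$$|DG_T(I)[X]|\le\varepsilon|X|_1,\qquad|D^2G_T(I)[X,k]|\le M|X|_1,\qquad|D^2G_T(I)[X,X]|\le Mr^2\|X\|^2.\tag{19}$$

Fix $T\in H$ and $h,k\in\mathcal T$. Choose $L\in\mathfrak h$ with $L+L^T=h+k$, and put $\Lambda X=LX+XL^T\in Z$. Then $|L|_1\le2$, so $|\Lambda h|_1,|\Lambda k|_1\le8$.

Let $G_s=G_{T\exp(sL)}$, so that $\partial_sG_s(X)=DG_s(X)[\Lambda X]$. Differentiating in $X$, with all derivatives evaluated at $I$, we get

$$\tfrac d{ds}DG_s[h]=D^2G_s[h+k,h]+DG_s[\Lambda h],\tag{20}$$

$$\tfrac d{ds}D^2G_s[X,Y]=D^3G_s[h+k,X,Y]+D^2G_s[\Lambda X,Y]+D^2G_s[X,\Lambda Y].\tag{21}$$

Put $\mu(s)=D^2G_s[h,k]$. Integrate (20) and use (17) and (19). This shows that the mean of $\mu$ over any interval of length $\delta$ is at most $\varepsilon/\delta+11\varepsilon$ in absolute value.

To pass from means to values, apply (21) to

$$Q(s)=D^2G_s[h,h]-\mu(s)+D^2G_s[k,k].$$

The mixed third derivatives cancel, as in the identity $(h+k)(h^2-hk+k^2)=h^3+k^3$. What remains is $D^3G_s[h,h,h]+D^3G_s[k,k,k]$, together with six terms each bounded by $8M$. Hence $Q'\ge-28\varepsilon-48M$. By (17),

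$$\mu(s_2)-\mu(s_1)\le6\varepsilon+(28\varepsilon+48M)(s_2-s_1)\qquad\text{for }s_1\le s_2 .$$

Thus $\mu(0)$ is bounded from below through the mean of $\mu$ over $[0,\delta]$, and from above through its mean over $[-\delta,0]$. We obtain

$$|\mu(0)|\le\varepsilon/\delta+17\varepsilon+(14\varepsilon+24M)\delta .$$

Take $\delta=1/48$ and the supremum over $T,h,k$. Then $M\le65.5\,\varepsilon+M/2$, so $M\le131\varepsilon$. The last inequality in (19) and the transitivity of $H$ give (14). □

**Remark 3.1.** For an arbitrary base cone, part (i) of Theorem 3.1 compares $\widehat F^*$ with normal barriers only. The comparison with all barriers in part (ii) assumes $\theta=\kappa(K)$, which holds for the recursive barrier of every tower and for its conjugate. We do not claim that the factor $131r^2$ in (14) is the best possible.

## 4. Some Examples

We begin with the cone of positive definite matrices and its sparse subcones, and then turn to the sharpness of the estimates.

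**Example 4.1.** *(Chordal sparsity patterns)* Let $K$ be the cone of positive definite $r\times r$ matrices whose off-diagonal entries vanish outside the edges of a given chordal graph. Such a graph has a vertex whose neighbors form a clique. Eliminating this vertex represents $K$ as a Siegel cone over a smaller cone of the same kind, with $B(u,u)=uu^T$. So $K$ is a tower with recursive barrier $-\log\det$, although it is in general not homogeneous [8].

Up to a constant, $-\log\det$ is therefore the only $r$-self-concordant barrier for $K$. Its conjugate is the only one for $K^*$, the cone of partial matrices with a positive definite completion.

Here $b=\xi^Tx^{-1}\xi$. For $\xi\ne0$, the point $p-h_\xi/(1+b)$ has the singular $z$-coordinate $x-\xi\xi^T/b$. Lemma 2.1(ii) then gives $\Gamma\ge1+b$. Hence (11), (10) and (12) hold with $\rho=0$, and $d(\Phi,-\log\det)\le\kappa(\Phi)-r$ for every $\Phi\in\mathcal B(K)$.

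**Example 4.2.** *(Sharpness for homogeneous cones)* On any tower with recursive barrier $F$, let $\Phi=F-\varepsilon\log t$, where $t$ is the last coordinate. For a direction $h$ with last component $\tau$, put $\lambda=\|h\|_{F}$ and $\sigma=|\tau|/t$. Then $\sigma\le\lambda$ by (9), and

$$|D^3\Phi[h,h,h]|\le2(\lambda^3+\varepsilon\sigma^3)\le2(\lambda^2+\varepsilon\sigma^2)^{3/2}.$$

Thus $\Phi$ is $(r+\varepsilon)$-normal. At a base point, $e$ is a unit vector, and $-D(\Phi-F)[e]=D^2(\Phi-F)[e,e]=\varepsilon$. So (13) is attained on every homogeneous cone for every $\varepsilon\ge0$, and the order $\varepsilon$ in (14) is exact.

**Example 4.3.** *(Sharpness of the exponent $3/4$)* Take the base $\mathbb R^2_{++}$ and $B(u,u)=(u^2,u^2)$, $u\in\mathbb R$. This gives a tower of height 3,

$$K=\{(x_1,x_2,u,t):t>0,\ tx_1>u^2,\ tx_2>u^2\},\qquad F=-\log z_1-\log z_2-\log t .$$

Consider a base point with $x\in[1/2,2]^2$ and a unit direction $h=(\eta,\xi,\tau)$. In the notation of (8), we have $\xi^2\le b\le1/2$, and the norm of $\beta$ is at most $\sqrt{17}\,b/5\le5b/6$. Hence

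$$\tfrac12|D^3F[h,h,h]|\le1-(1-w)^2-\alpha b/2.$$

If $\alpha\ge b/2$, then $\alpha b/2\ge b^2/4$. Otherwise $1-w^2=2b-2\alpha|\tau|\ge b$, so $1-w\ge b/2$. In both cases,

$$|D^3F[h,h,h]|\le2-\xi^4/2.\tag{22}$$

This slack leaves room for a perturbation that varies rapidly in $u$. Fix a smooth function $\psi$ with compact support in $(1/2,2)^2\times\mathbb R$ such that $\partial_3\psi(1,1,0)=\partial_3^2\psi(1,1,0)=1$. For $0<\delta\le1$ and a constant $c>0$ chosen below, put

$$\Phi=(1+\delta^4)F+c\,\delta^4R,\qquad R=\psi(z_1/t,\ z_2/t,\ a/\delta).$$

The function $R$ is bounded and homogeneous of degree zero. So $\Phi$ satisfies (a) and is logarithmically homogeneous with parameter $3+\varepsilon$, where $\varepsilon=3\delta^4$.

Convexity and (b) need checking only on the support of $R$. After scaling and translating $a$, we may work at the base points considered above, with $\psi$ translated in its third variable. Along a unit direction, the first three derivatives of $z_i/t$ are $O(1)$, and those of $a$ are $O(|\xi|)$. The chain rule gives $|D^jR[h,\dots,h]|=O((1+|\xi|/\delta)^j)$ for $j\le3$. Hence there is a constant $C_0$, depending only on $\psi$, such that

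$$\delta^4|D^jR[h,\dots,h]|\le C_0W,\qquad W=\delta^4+\xi^4\le2,\qquad j=2,3 .$$

Choose $c=1/(8C_0)$. Then $D^2\Phi[h,h]\ge1+\delta^4-W/8>0$. Using (22) and the inequality $2s^{3/2}\ge2+3(s-1)$, we find

$$|D^3\Phi[h,h,h]|\le2+2\delta^4-\frac{\xi^4}2+\frac W8\le2+3\delta^4-\frac{3W}8\le2\bigl(D^2\Phi[h,h]\bigr)^{3/2}.$$

Thus $\Phi$ is a $(3+\varepsilon)$-normal barrier.

At the point $(1,1,0,1)$, the direction $h=(0,0,1,0)$ has norm 2, and

$$D(\Phi-F)[h]=c\,\delta^3,\qquad D^2(\Phi-F)[h,h]=c\,\delta^2+O(\delta^4).$$

Therefore $N=d(\Phi,F)\ge\frac c2(\varepsilon/3)^{3/4}$. Lemma 3.1, applied on $K^*$, gives $d(\Phi^*,F^*)\ge N/(1+N)$. So the exponent $3/4$ in Theorems 2.2 and 3.2 cannot be increased. The Hessians of $\Phi$ and $F$ differ by at least a multiple of $\sqrt\varepsilon$ for small $\varepsilon$, so neither estimate of Theorem 3.3 extends to all towers.

## References

[1] SHEVCHENKO, O., *Recursive Construction of Optimal Self-Concordant Barriers for Homogeneous Cones*, Preprint, University of Maryland Baltimore County, November 2006.

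[2] GÜLER, O., and TUNÇEL, L., *Characterization of the Barrier Parameter of Homogeneous Convex Cones*, Mathematical Programming, Vol.81, pp.55-76, 1998.

[3] NESTEROV, Y., and NEMIROVSKII, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, Pennsylvania, 1994.

[4] VINBERG, É. B., *The Theory of Homogeneous Convex Cones*, Trudy Moskovskogo Matematicheskogo Obshchestva, Vol.12, pp.303-358, 1963.

[5] ROTHAUS, O. S., *The Construction of Homogeneous Convex Cones*, Annals of Mathematics, Vol.83, pp.358-376, 1966.

[6] TRUONG, V. A., and TUNÇEL, L., *Geometry of Homogeneous Convex Cones, Duality Mapping, and Optimal Self-Concordant Barriers*, Mathematical Programming, Vol.100, pp.295-316, 2004.

[7] CHUA, C. B., *A T-Algebraic Approach to Primal-Dual Interior-Point Algorithms*, SIAM Journal on Optimization, Vol.20, pp.503-523, 2009.

[8] TUNÇEL, L., and VANDENBERGHE, L., *Linear Optimization over Homogeneous Matrix Cones*, Acta Numerica, Vol.32, pp.675-747, 2023.

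[9] GOUVEIA, J., ITO, M., and LOURENÇO, B. F., *Minimal Hyperbolic Polynomials and Ranks of Homogeneous Cones*, arXiv:2404.03860, 2024.

[10] ZHANG, R.-J., FU, W., and DAI, Y.-H., *The Optimal Barrier Parameter of the Three-Dimensional Power Cone*, arXiv:2611.06404, 2026.

[11] PIRAU, V., and HILDEBRAND, R., *Improving the Lower Bound on the Barrier Parameter*, arXiv:2612.13010, 2026.

[12] HILDEBRAND, R., *Projectively Self-Concordant Barriers*, Mathematics of Operations Research, Vol.47, pp.2444-2463, 2022.

[13] NESTEROV, Y., *Set-Limited Functions and Polynomial-Time Interior-Point Methods*, Journal of Optimization Theory and Applications, doi:10.1007/s10957-023-02163-x, 2023.

[14] GÜLER, O., *Barrier Functions in Interior Point Methods*, Mathematics of Operations Research, Vol.21, pp.860-885, 1996.

[15] ISHI, H., *On Symplectic Representations of Normal j-Algebras and Their Application to Xu's Realizations of Siegel Domains*, Differential Geometry and Its Applications, Vol.24, pp.588-612, 2006.

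[16] GRACZYK, P., and ISHI, H., *Riesz Measures and Wishart Laws Associated to Quadratic Maps*, Journal of the Mathematical Society of Japan, Vol.66, pp.317-348, 2014; arXiv:1107.0147.
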